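# APPROXIMATE MINIMUM-COST MULTICOMMODITY FLOWS WITH MUTUAL CAPACITIES AND POLYNOMIALLY BOUNDED DATA IN $(KM+\varepsilon^{-1}K^3N)N^{o(1)}$ TIME

Claude

*Autonomous unpublished manuscript*

We give a deterministic algorithm for ε-approximate minimum-cost $K$-commodity flows in a directed network with $N$ nodes, $M$ arcs, mutual capacities and commodity-dependent costs. If $K$, $1/\varepsilon$ and the integer data are polynomially bounded in $N$, it uses $(KM+\varepsilon^{-1}K^3N)N^{o(1)}$ arithmetic operations. Individual capacities can be included, with $K^2M$ in place of $KM$, provided that they too may be exceeded by a factor $1+\varepsilon$. For fixed $K$ the time is thus $(M+N/\varepsilon)N^{o(1)}$, compared with $\tilde O(\varepsilon^{-2}NM)$ in Grigoriadis and Khachiyan (1995) and $\varepsilon^{-1}M^{1+o(1)}$ in Chen, Graur and Sidford (2025). Without individual capacities, the gain over the latter work is polynomial whenever $1/\varepsilon$ and $M/(K^2N)$ are both polynomially large.

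Key words: Approximation algorithm, equal-flow constraints, minimum-cost multicommodity flow, operator splitting, spanner

**1. Introduction.** Let $G$ be a connected simple directed graph with $N$ nodes and $M$ arcs. Commodity $k=1,\dots,K$ has integer supplies and demands, nonnegative integer costs $c^k_e$, and individual capacities $u^k_e\in\{0,1,\dots,\infty\}$. Let $B^k$ be the set of its feasible flows. Arc $e$ also has a mutual capacity $u_e\in\{1,2,\dots,\infty\}$. For a budget $C\ge0$, the *cost-constrained problem* asks for flows with

$$x^k\in B^k,\qquad \sum_k x^k_e\le u_e,\qquad c(x)\doteq\sum_{k,e}c^k_ex^k_e\le C. \tag{1.1}$$

An *ε-approximate solution*, $0<\varepsilon<1$, satisfies

$$x^k\in B^k,\qquad \sum_k x^k_e\le(1+\varepsilon)u_e,\qquad c(x)\le(1+\varepsilon)C. \tag{1.2}$$

In the *minimum-cost problem*, $C$ is the least budget for which (1.1) is feasible. We say that there are *no individual capacities* if every $u^k_e$ is $0$ or $\infty$; a commodity may then still be barred from any set of arcs.

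Throughout, $K$, $1/\varepsilon$ and all finite data are assumed to be $N^{O(1)}$. Time means the number of arithmetic operations, including square roots and rounding.

Grigoriadis and Khachiyan [10] obtain (1.2) from $\tilde O(\varepsilon^{-2}K)$ minimum-cost flow computations, in $\tilde O(\varepsilon^{-2}KNM)$ time. With the flow algorithms of [6] and [2], their method takes $\varepsilon^{-2}KM^{1+o(1)}$ time. For concurrent flows between source-sink pairs, Mądry [14] gives the bound $\tilde O(\varepsilon^{-2}(M+K)N)$. Sherman [16] reaches $\tilde O(\varepsilon^{-1}KM)$ for undirected concurrent flows. Chen, Graur and Sidford [4] reach $\varepsilon^{-1}KM^{1+o(1)}$ for directed networks, in a framework that admits costs, and ask for the best dependence on $\varepsilon$ when $K$ is fixed. At high accuracy, two commodities already encode linear programming [11], [9]. In that regime van den Brand and Zhang [3] obtain $\tilde O(K^{2.5}M^{1/2}N^{\omega-1/2})$, where $\omega\ge2$ is the exponent of matrix multiplication.

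Each of the approximation schemes above multiplies $M$ by a power of $1/\varepsilon$. We avoid this product by using a different single-commodity subproblem. Consider a network with $n$ nodes, $m$ arcs, and costs $c_j$ of either sign. Certain arc sets $E$, called *groups*, have bounds $b_E>0$. There are also $Z$ disjoint *pairs* of arcs, and pair $i=\{j,j'\}$ has a bound $b_i>0$. Every arc lies in a group or a pair, and in at most two groups. Write $f(E)=\sum_{j\in E}f_j$. The *equal-flow problem* asks for a circulation $f^*\ge0$ with

$$f^*(E)\le b_E,\qquad f^*_j=f^*_{j'}\le b_i,\qquad c^Tf^*\le-1 \tag{1.3}$$

for all groups and pairs. We shall only need a circulation $f\ge0$ with

$$f(E)\le\Lambda b_E,\qquad |f_j-f_{j'}|\le\Lambda b_i/T,\qquad c^Tf\le-1/2, \tag{1.4}$$

where $\Lambda=n^{o(1)}$ and $T$ is a given integer. Only the equalities have to be accurate.

Our method for (1.4) uses several known ideas: Douglas–Rachford splitting [13], self-concordance [15], descent along minimum-ratio cycles [6], [5], and merging batches by levels [1]. Equal-flow constraints appear in Itai's reduction [11]. Expander decompositions are applied to dense multicommodity problems in [3]. For a single commodity, Li [12] also uses dynamic interior-point tools to make the amortized cost of an augmentation almost linear in the number of nodes.

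**2. Results.** Sections 3–5 prove the following.

**Proposition 1.** *Suppose that (1.3) is feasible and that $T\ge16\max\{1,\max_E|E|\}$. Suppose also that $m$, $T$, the $|c_j|$, the bounds and their reciprocals are $n^{O(1)}$. Then (1.4) can be solved deterministically, with $\Lambda=n^{o(1)}$, in $(m+(n+Z)T)\,n^{o(1)}$ time.*

We apply it in at most $P=O(\Lambda\log N)$ phases, with $P\ge4\Lambda$. For now, individual capacities may be exceeded by a factor $1+\varepsilon$.

Let $x^*$ solve (1.1). Each $x^{*k}$ may be taken acyclic, so no arc carries more than the total supply $U$. Put

$$\varepsilon'=1/\lceil4P/\varepsilon\rceil,\qquad \iota=\varepsilon'/K.$$

Join a new node to every node, in both directions, by uncapacitated *artificial* arcs whose cost is an integer larger than $2C/\iota$. Replace infinite mutual capacities by $U$. Initially all supplies are routed through the new node.

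After $i$ phases, the flows $x^k\ge0$ will meet the supplies and demands and will be multiples of $\iota$. They will obey the capacities $\bar u_e=(1+4i\varepsilon')u_e$ and $\bar u^k_e=(1+4i\varepsilon')u^k_e$. We stop when $c(x)\le(1+\varepsilon)C$, at which point the artificial arcs are necessarily empty. Until then,

$$g\doteq c(x)-C\ \ge\ \varepsilon c(x)/2\ \ge\ \varepsilon\iota/2. \tag{2.1}$$

A phase rests on three observations.

First, $x^*-x$ is a sum of exchanges. Regard unused capacity $x^0_e=\bar u_e-\sum_{k\ge1}x^k_e$ as a commodity $0$ of zero cost, and define $x^{*0}$ likewise. On each arc the changes $x^{*k}_e-x^k_e$ sum to zero. Matching gains with losses gives numbers $h^{kl}_e\ge0$, for $k\ne l$ and $x^l_e>0$, such that

$$x^{*k}_e-x^k_e=\sum_l(h^{kl}_e-h^{lk}_e),\qquad \sum_kh^{kl}_e\le x^l_e,\qquad \sum_lh^{kl}_e\le\bar u^k_e-x^k_e. \tag{2.2}$$

The last constraint is imposed only if $k\ge1$ and $u^k_e<\infty$. Variables that it forces to zero are omitted.

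Second, exchanges can be written as an equal-flow problem with few pairs. The deterministic almost-linear algorithm of [7] partitions the nodes of a graph into parts that contain at least half of the edges and induce subgraphs of conductance at least $\psi=N^{-o(1)}$. For each $l\ge1$, divide the support of $x^l$ into $O(\log N)$ classes of the form $a\le x^l_e<2a$, and apply this algorithm repeatedly to each class, ignoring directions. This partitions the support into *pieces* $X$ of conductance at least $\psi$, with $a_X\le x^l_e<2a_X$ on $X$. Each node lies in $O(\log^2N)$ pieces of commodity $l$.

Create nodes $v^k$ for all $v$ and $k$, identifying all the $v^0$. For $e=(v,w)$, let an arc $v^k\to w^k$ carry $h^{k0}_e$. For each piece $X$ of a commodity $l$ and each $k\neq l$, create a node $o$ and nodes $v^+,v^-$ for $v\in X$. Let an arc $v^+\to w^-$ carry $h^{kl}_e$ for $e=(v,w)\in X$. For $v\in X$ add the two pairs

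$$\{v^k\to v^+,\ \ o\to v^l\},\qquad \{v^-\to v^k,\ \ v^l\to o\},$$

each with bound $2a_X\deg_X(v)$. The arc carrying $h^{kl}_e$ costs $(c^k_e-c^l_e)/g$, and paired arcs cost nothing. The inequalities in (2.2) define the groups.

When paired arcs carry equal flows, conservation at the nodes $v^k$, $k\ge1$, says exactly that $\sum_l(h^{kl}-h^{lk})$ is a circulation. Conservation at $o$ and $v^0$ follows from conservation at the nodes $v^\pm$. Thus (2.2) solves (1.3). The network has $n+Z=\tilde O(K^2N)$, and its groups have at most $K$ arcs.

Third, the errors allowed in (1.4) can be repaired inside the pieces. Apply Proposition 1 with $T=\lceil16K/(\psi\varepsilon')\rceil$, read $h$ from $f/(2\Lambda)$, and put $\tilde x^k=x^k+\sum_l(h^{kl}-h^{lk})$. Then $\tilde x$ obeys the capacities $\bar u$, and

$$\tilde x\ge x/2,\qquad c(\tilde x)\le c(x)-g/(4\Lambda).$$

The conservation error of $\tilde x^l$ is a sum of vectors $r_X$, one for each of its pieces. Here $r_X(v)$ is a signed sum of the discrepancies of $2K$ pairs, so $|r_X(v)|\le2Ka_X\deg_X(v)/T$. Conservation at the nodes $o$ gives $\sum_vr_X(v)=0$.

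By the max-flow min-cut theorem and the conductance bound, $r_X$ can be cancelled by a signed flow in $X$ of magnitude at most $2Ka_X/(\psi T)\le\varepsilon'x^l_e$ on each arc. Hence there are nonnegative flows, bounded by $\tilde x+\varepsilon'x$, that meet all supplies and demands. Round these upper bounds up to multiples of $\iota$, and solve one minimum-cost flow problem per commodity [2]. By integrality, the resulting flows $x'$ can be taken to be multiples of $\iota$. They obey the capacities of the next phase, and (2.1) gives

$$c(x')\le c(\tilde x)+\varepsilon'c(x)\le c(x)-g/(8\Lambda).$$

Since $g$ starts at $N^{O(1)}$, it follows from (2.1) that $O(\Lambda\log N)$ phases suffice. There are $O(K^2M)$ exchange arcs, so the total time is $(K^2M+\varepsilon^{-1}K^3N)N^{o(1)}$.

If there are no individual capacities, we make $x$ sparse before each phase. For every two commodities $k,l$, keep an initially empty forest in dynamic trees [17]. An arc $e$ in this forest *owns* the variables $x^k_e$ and $x^l_e$. While some arc has two positive unowned variables, insert it into the corresponding forest. If it closes a cycle, send commodity $k$ around the cycle and the same amount of $l$ the opposite way. Use a direction that does not increase the cost, and continue until a variable vanishes. Remove from the forest the arcs on which one of the two variables has vanished.

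These operations preserve total arc flows and multiples of $\iota$. Vanished variables never return, so the time is $\tilde O(KM+K^2N)$. At the end each arc has at most one positive unowned variable, which leaves $O(M+K^2N)$ positive variables. There are then only $O(KM+K^3N)$ exchange arcs.

If only $R$ arcs of $G$ have finite mutual capacity, a simpler network keeps individual capacities exact. Leave them uninflated, and leave the other mutual capacities infinite. Take the disjoint residual networks of the $x^k$, with costs divided by $g$. Each residual arc is a group, with bound $\min\{u^k_e-x^k_e,U\}$ if forward and $x^k_e$ if backward. Arcs with bound zero are omitted.

For each of the $R$ arcs $e$, add two nodes. Join them by a partner for every residual arc of $e$, directed correspondingly, with pair bound $\bar u_e$. Join them also by a forward and a backward arc for commodity $0$, with bounds $\bar u_e$ and $x^0_e$. Again $x^*-x$ gives a solution of (1.3). With $T=16K/\varepsilon'$, augmenting by $f/(2\Lambda)$ keeps each commodity within its individual capacities and exceeds $\bar u_e$ by at most $K\bar u_e/T$. No repair is needed, and we round as above with the upper bounds $\tilde x$. Here $m=O(KM)$ and $n+Z=O(K(N+R))$.

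Finally, the minimum-cost problem is solved by bisection over the budgets $(\iota/4)(1+\varepsilon)^s$, $s\ge0$, after dividing $\varepsilon$ by three. A run is rejected if it exceeds its time or magnitude bounds, or if its output fails the required inequalities. Runs with feasible budgets are never rejected, and an accepted run with budget $\iota/4$ has cost zero. We have proved:

**Theorem 1.** *Consider a feasible cost-constrained or minimum-cost $K$-commodity flow problem on a directed network with $N$ nodes and $M$ arcs. Assume that $K$, $1/\varepsilon$ and the finite data are $N^{O(1)}$. The following bounds hold deterministically.*

*(a) If there are no individual capacities, an ε-approximate solution can be computed in $(KM+\varepsilon^{-1}K^3N)\,N^{o(1)}$ time.*

*(b) If individual capacities are present and may also be exceeded by a factor $1+\varepsilon$, the time is $(K^2M+\varepsilon^{-1}K^3N)\,N^{o(1)}$.*

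*(c) If only $R$ arcs have finite mutual capacity, an ε-approximate solution with exact individual capacities can be computed in $(KM+\varepsilon^{-1}K^2(N+R))\,N^{o(1)}$ time.*

Up to $N^{o(1)}$, part (a) improves the bound of [4] by the factor $\min\{1/\varepsilon,\ M/(K^2N)\}$. It is almost linear in the number $KM$ of cost coefficients whenever $\varepsilon\ge K^2N/M$. For example, take two commodities, $M=\Theta(N^2)$ and $\varepsilon=1/N$. The time is then $N^{2+o(1)}$, against $N^{3+o(1)}$ in [4] and $\tilde O(N^{\omega+1/2})$ in [3]. Part (c) covers mutual capacities on nodes, where $R=N$.

The theorem does not improve on [4] for sparse networks. Parts (a) and (b) give no gain when $K^2\ge M/N$. Nor is there a gain when all arcs carry both mutual capacities and individual capacities that must hold exactly.

**3. Optimization with equal-flow constraints.** We build $f$ in at most $T$ rounds, each adding a circulation $d$ that competes with $d^*=f^*/T$. A splitting iteration keeps the accumulated discrepancy of a pair within $O(\log n)$ single increments. In each round only a small set of arcs may move, and a spanner among them controls the reduced costs of the others.

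We use two deterministic data structures. For numbers of polynomial magnitude, there is a $\kappa=n^{o(1)}$ with the following properties.

*Cycles* [5, Section 3]. Given $q,\Gamma,\alpha>0$, one can maintain a circulation $d$ and its cost in a graph with lengths $\lambda_j>0$ and gradients $g_j$, under arc insertions and changes of $(\lambda_j,g_j)$. A *step* either adds to $d$ a circulation $d'$ with $g^Td'=-\Gamma$ and $\sum\lambda_j|d'_j|\le\Gamma/q$, or *stalls*. A stall certifies that $g^Td'\ge-\kappa q\sum\lambda_j|d'_j|$ for all circulations $d'$. Steps report arcs and their flows so that $\lambda_jd_j$ changes by at most $\alpha$ while $j$ goes unreported. There are $O(\Gamma/(q\alpha))$ reports per step on average. Each initial arc, operation and report takes amortized time $\kappa$.

*Spanners* [8, Theorem 1.1, with $k=1/\delta=\Theta((\log n)^{1/49})$]. For an undirected graph with lengths, one can maintain under deletions a subgraph with at most $\kappa n$ edges that preserves distances within a factor $\kappa$. The total time is $\kappa$ times the initial size. Loops are ignored, and only a shortest edge among parallel ones is supplied to the structure.

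We enlarge $\kappa$ so that it exceeds $\log n$ and every constant needed below. Constants in $O(\cdot)$ depend only on the degrees of the polynomial bounds on the input.

Call a function $F$ on an open interval *regular* if $F''>0$ and $(F'')^{-1/2}$ is 3-Lipschitz and tends to zero at finite endpoints. The Lipschitz condition means $|F'''|\le6(F'')^{3/2}$ almost everywhere. Regularity is therefore preserved by sums, affine substitutions and the addition of linear functions. Put $\chi(r)=r-\log(1+r)$. Differentiation shows that

$$s^2,\qquad -\log s+\zeta/s\ \ (\zeta>0),\qquad \chi(|s|),\qquad \frac{s^2}{1-s^2}=\frac{1}{2(1-s)}+\frac1{2(1+s)}-1$$

are regular. For regular $F$ and $r=|b-a|\sqrt{F''(a)}$, the Lipschitz condition gives

$$r\le1/6\quad\Longrightarrow\quad b\text{ is in the domain and }\ 4/9\le F''(b)/F''(a)\le4. \tag{3.1}$$

Integrating it twice gives, for all $a,b$ in the domain,

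$$F(b)-F(a)-F'(a)(b-a)\ \ge\ \chi(3r)/9=\Omega(\min\{r,r^2\}). \tag{3.2}$$

Thus, for small $\gamma$, an error $O(\gamma)r$ is at most half the left side of (3.2) plus $O(\gamma^2)$.

The following procedure, called *descent*, reduces a sum $\sum F_j(d_j)$ of regular functions over circulations. Take $q=\gamma/(4\kappa)$, $\alpha=q/100$ and $\Gamma=q\alpha$. Initially, and whenever $j$ is inserted or reported, *read* $d_j$ and set $g_j=F_j'(d_j)$ and $\lambda_j=\sqrt{F_j''(d_j)}$. Make steps until a stall occurs.

By (3.1), $|F'_j-g_j|\le8\alpha\lambda_j$ along a step. Each step therefore reduces the sum by at least $\Gamma-8\alpha^2\ge\Gamma/2$. At a stall, the weights $\pm g_j+\gamma\lambda_j/4$ on the two directions of the arcs admit no negative cycle. Round them slightly upward and compute shortest-path potentials by [2]. Their *tension* $\sigma$, the potential of the head minus that of the tail, satisfies

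$$|F_j'(d_j)-\sigma_j|\le\gamma\sqrt{F''_j(d_j)}. \tag{3.3}$$

Every tension is orthogonal to every circulation.

We now prepare the network. For each group put $\delta_E=b_E/|E|$. Subdivide each arc of pair $i$ into an *ordinary* arc, which keeps its cost and groups, and a *spring*. The ordinary half also forms a new one-arc group, with $b_E=b_i$ and $\delta_E=\delta_i\doteq16b_i/T$. Unpaired arcs are ordinary as well. From now on $n$ and $m$ refer to the subdivided network, so $Z\le n$. The index $j$ denotes ordinary arcs, and $a$ denotes springs.

Delete the ordinary arcs that lie on no directed cycle; $f^*$ vanishes on them. In each strong component, send $\zeta$ units around a closed walk through each arc, using one in-tree and one out-tree. This gives in linear time a circulation $f^0$ with $\zeta\le f^0_j\le3m\zeta$. Choose $\zeta=n^{-O(1)}$ so that $|c^Tf^0|\le1/8$ and $f^0(E)\le\delta_E$ for all $E$. Start with $f=f^0$.

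Each group has a price $L_E$, initially $1/\delta_E$. Let $L_j$ be the largest $L_E$, and $\delta_j$ the smallest $\delta_E$, over the groups containing $j$. Then $L_j\ge1/\delta_j$ and $0\le d^*_j\le\delta_j/16$. Each pair has a weight $p_i$, initially $1$, and an anchor $w\in\mathbb R^2$, initially $0$, with one coordinate per spring.

With $\nu=\kappa^2(m+nT)$, define

$$\phi_j(s)=\nu c_js-\log s+\frac\zeta s,\qquad V_j(s)=\chi(L_j|s|)+\frac{s^2}{\delta_j^2-s^2},\qquad Q_a(s)=\frac{p_i}2\Big(\frac s{\delta_i}-w_a\Big)^2,$$

and let $\Phi(f)=\sum_j\phi_j(f_j)$. The domain of $V_j$ is $|s|<\delta_j$, and

$$\sqrt{V_j''(s)}=O(L_j+|V_j'(s)|),\qquad |V'_j(s)|=O(L_j)\ \text{ for }|s|\le\delta_j/2. \tag{3.4}$$

At the start of a round put

$$D_j(s)=\phi_j(f_j+s)-\phi_j(f_j)-\phi_j'(f_j)s+V_j(s),\qquad \ell_j=\sqrt{D_j''(0)},$$

$$D(d)=\sum_jD_j(d_j),\qquad \Psi(d)=\sum_j\phi_j'(f_j)d_j+\sum_a\big(Q_a(d_a)-Q_a(0)\big).$$

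Note that $D_j\ge0$ and $\ell_j^2=\phi''_j(f_j)+L_j^2+2/\delta_j^2$. Every ordinary arc starts the round *held*, and may later be *released*. The function to be reduced is

$$J_\theta(d)=D(d)+\theta\Psi(d)+\sum_{j\text{ held}}\ell_j^2d_j^2 .$$

Each ordinary arc is either *loose* or belongs to a *batch*. Initially all are loose. A batch records the values $\bar f_j,\bar\ell_j$ at its formation and maintains a spanner for the lengths $\bar\ell_j$. Set

$$H=\big\lceil\sqrt{\log n/\log\kappa}\,\big\rceil,\qquad B=\lceil(T+1)^{1/H}\rceil,\qquad \eta=\kappa^{-2H-2}.$$

Both $B$ and $1/\eta$ are $n^{o(1)}$. We fix $\gamma\le\eta$ in Section 5. A round starts from $d=0$ and proceeds as follows.

1. Make *active* all springs, loose arcs and spanner arcs. The other arcs are *frozen* at $d_j=0$. An active arc stays active throughout the round.

2. For $\theta=\theta_0,2\theta_0,\dots,1$, run a *stage*: apply descent to $J_\theta$ on the active arcs, starting from the current $d$. Here $\theta_0=n^{-O(1)}$ is a sufficiently small power of two. Whenever a held arc is read with $\ell_j|d_j|\ge\eta$, release it, delete it from its batch if it has one, and activate any arcs that enter the spanner. As soon as $c^T(f+d)\le-1/2$, output $f+d$ and halt.

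3. Let $\tau$ be the tension at the last stall. Replace $f$ by $f+d$. For each pair, form the vectors $y=(d_a/\delta_i)$ and $z=(\delta_i\tau_a/p_i)$ in $\mathbb R^2$, and set
$$\Delta=z^{\parallel}-y^{\perp},\qquad w\leftarrow w+\Delta.$$
Here $\parallel$ and $\perp$ denote the components along and orthogonal to $(1,1)$. If now $|w|>3$, *reset* the pair: put $w=0$ and double $p_i$.

4. For each group, add $\sum_{j\in E}|d_j|$ to a counter. If the counter reaches $b_E/\gamma^2$, clear it and double $L_E$.

5. An arc is loose in the next round if it was released, if the price of one of its groups was doubled, or if it lies in a batch and $\bar\ell_j|f_j-\bar f_j|>\eta$. Such arcs leave their batches. The other previously loose arcs form a new batch of level $0$. Whenever $B$ batches have the same level, merge them into a new batch of the next level.

During $T$ rounds all levels remain below $H$.

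**4. Convergence.** In statements about a single round, $f$, $L_j$, $p_i$ and $w$ have their values at its start. At a stall, a held arc has $\ell_j|d_j|\le2\eta$, so $\ell_j^2=O(D_j''(d_j))$ by (3.1). Let $e_j=1$ for held arcs and $e_j=0$ for released ones. For active ordinary arcs, (3.3) becomes

$$\big|D_j'(d_j)+\theta\phi_j'(f_j)+2e_j\ell_j^2d_j-\sigma_j\big|=O(\gamma)\sqrt{D_j''(d_j)}. \tag{4.1}$$

We first show that the frozen arcs are nearly stationary too.

**Lemma 1.** *For a complete round, let $\rho_j=\phi_j'(f_j+d_j)-\tau_j$. Every arc that was not released has $|\rho_j|=O(\ell_j/\kappa)$. Every ordinary arc satisfies*

$$|\rho_j+V_j'(d_j)|=O(1/\kappa)\Big(\sqrt{\phi_j''(f_j+d_j)}+L_j+|V_j'(d_j)|\Big). \tag{4.2}$$

*Proof.* For held active arcs, (4.1) and (3.1) give $|\rho_j|=O(\eta\ell_j)$. While an arc remains in a batch, $\bar\ell_j|f_j+d_j-\bar f_j|=O(\eta)$. Hence $\ell_j$ stays within a constant factor of $\bar\ell_j$, and $\phi_j'$ changes by $O(\eta\bar\ell_j)$.

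Put $\beta_s=\kappa^{2s+1}\eta$. We claim that a batch of level $s$ is formed with $|\rho_j|\le\beta_s\bar\ell_j$. This holds for $s=0$, since its arcs were held and active.

Suppose that it holds for a given batch, and let $\bar\tau$ be the tension at its formation. At the last stall of a later round, its spanner arcs are held and active, so they satisfy $|\tau_j-\bar\tau_j|=O(\beta_s\bar\ell_j)$. Summing along a spanner path gives $|\tau_j-\bar\tau_j|=O(\kappa\beta_s\bar\ell_j)$ for every arc still in the batch. Thus $|\rho_j|=O(\kappa\beta_s\bar\ell_j)$. This proves the claim at level $s+1$. It also proves the first assertion, because $\beta_H=1/\kappa$.

For frozen arcs, (4.2) follows from the first assertion. For active arcs, it follows from (4.1) and (3.4). ∎

Define

$$\Theta_j=V_j(d_j)+D_j'(d_j)d_j-D_j(d_j),\qquad \mu_j=\min\{1,\ell_j|d_j|\}.$$

These quantities satisfy

$$\Theta_j\ge V_j'(d_j)d_j\ge L_j|d_j|-1,\qquad \mu_j^2=O(\Theta_j),\qquad \ell_j|d_j|\le\mu_j+O(D_j(d_j)). \tag{4.3}$$

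The first chain uses the convexity of $\phi_j$ and $r\chi'(r)\ge r-1$. The second bound follows from $\Theta_j\ge\int_0^{d_j}sD_j''(s)\,ds$ and (3.1). The third follows from (3.2).

For a complete round $t$, let $\Theta^t$ be the sum of $\sum_j\Theta_j$, $\sum_ip_i|\Delta_i|^2$, and the weights $p_i$ of the pairs reset in that round. Let $S^t$ be the number of arcs active in round $t$. At any point of the run, write $\Theta$ and $\mu$ for the totals of $\Theta^t$ and $\sum_j\mu_j$ over the complete rounds. Write $S$ for the total of $S^t$ over all rounds begun, and put $Y=\sum_EL_Eb_E$.

**Lemma 2.** *After $r\le T$ complete rounds, the circulation $f^r$ satisfies*

$$\Phi(f^r)-\Phi(f^0)+\Theta/4+\nu r/T\le O(Y+\gamma^2S). \tag{4.4}$$

*Proof.* In each round $\tau^T(d-d^*)=0$. We estimate the terms of this identity.

For an active ordinary arc, multiply (4.1) by $d_j$ and absorb the error by (3.2), with $a=d_j$ and $b=0$. This gives

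$$\tau_jd_j\ \ge\ \phi_j'(f_j)d_j+D_j(d_j)+\tfrac12\big(D_j'(d_j)d_j-D_j(d_j)\big)-O(\gamma^2). \tag{4.5}$$

The right side is at least $\phi_j(f_j+d_j)-\phi_j(f_j)+\Theta_j/2-O(\gamma^2)$.

Next, $\phi_j'(s)\le\nu c_j-\sqrt{\phi_j''(s)}$. Hence (4.2) gives $\tau_j\le\nu c_j+L_j+2|V_j'(d_j)|$ for every ordinary arc. If $|d_j|\le\delta_j/2$, the last term is $O(L_j)$. Otherwise $d_j^*\le|d_j|/8$. In both cases

$$\tau_jd^*_j\le(\nu c_j+O(L_j))d_j^*+\Theta_j/4 .$$

By (1.3), the sum of these bounds is at most $-\nu/T+O(Y/T)+\sum_j\Theta_j/4$.

Now consider a pair. Put $\xi=z-(y-w)$, so that $p_i|\xi|^2\le2\gamma^2$ by (3.3). The vector $y^*=(d^*_a/\delta_i)$ is parallel to $(1,1)$ and has length less than $1/10$. The new anchor $w^+=w+\Delta$ satisfies

$$z^\parallel=\Delta^\parallel,\qquad y^\perp=-\Delta^\perp,\qquad y^\parallel=(w^+-\xi)^\parallel,\qquad z^\perp=(\xi-w^+)^\perp. \tag{4.6}$$

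Therefore

$$\langle z,y-y^*\rangle=\langle\Delta,w^+-y^*-\xi\rangle\ \ge\ \tfrac12|w^+-y^*|^2-\tfrac12|w-y^*|^2+\tfrac14|\Delta|^2-|\xi|^2 .$$

The two springs contribute $p_i\langle z,y-y^*\rangle$ to the identity. The nonnegative energy $\frac12p_i|w-y^*|^2$ is initially at most $1$, and a reset lowers it by at least $p_i$. Summing over arcs and rounds, and using $Z=O(Y)$, proves (4.4). ∎

Flows are at most $f^0_j+T\delta_j$. Hence every circulation $f'$ reached before the halting step satisfies

$$\Phi(f')-\Phi(f^0)\ge-\tfrac58\nu-O(m\log n). \tag{4.7}$$

Initially $Y=O(m+nT)$. Each doubling of a price adds at most $\gamma^2$ times the amount $L_E\sum|d_j|$ accumulated since the previous doubling. By (4.3),

$$Y=O(m+nT)+O(\gamma^2)(\Theta+S). \tag{4.8}$$

Combining (4.4), (4.7) and (4.8), we obtain

$$\Theta+Y=O(\nu+\gamma^2S). \tag{4.9}$$

Call the periods between resets of a pair its *epochs*. The weights of all epochs of all pairs sum to at most $Z+2\Theta$.

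These estimates show, by induction on the rounds, that the data structures receive numbers of polynomial magnitude. Since $S\le mT$, all prices and weights are $n^{O(1)}$. So is $\Phi(f)$, and the term $\zeta/s$ then gives $f_j\ge n^{-O(1)}$. Hence $|\Psi|\le n^{O(1)}$ on the circulations with $|d_j|<\delta_j$, and we choose $\theta_0$ so that $\theta_0|\Psi|\le1$ there. Throughout a round,

$$J_\theta(d)\le0\quad\text{and}\quad\Psi(d)\le0. \tag{4.10}$$

Indeed, the first inequality holds initially and is preserved by steps and releases. It implies the second, so it is also preserved when $\theta$ doubles. Thus $D(d)\le n^{O(1)}$, which keeps $f_j+d_j$ and $\delta_j-|d_j|$ above $n^{-O(1)}$.

In particular, each price and weight is doubled $O(\log n)$ times. A round adds at most $|E|\delta_E\le b_E$ to the counter of $E$, so the output satisfies $f(E)=O(\gamma^{-2}\log n)\,b_E$. Within an epoch the vectors $y^\perp$ sum to $-w^\perp$, where $w$ is the final anchor, and $|w|=O(1)$ even just before a reset. The discrepancy of pair $i$, including that of $f^0$ and of the unfinished round, is therefore $O(\delta_i\log n)=O(b_i\log n/T)$. Any output thus satisfies (1.4) with $\Lambda=O(\gamma^{-2}\log n)$.

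**5. Running time.** Let $W$ be the total decrease of the functions $J_\theta$ caused by steps and releases, excluding the halting step. There are at most $1+2W/\Gamma$ successful steps and at most $W/\eta^2$ releases.

**Lemma 3.** $W=O(\kappa^2)(\nu+\mu+\gamma^2S)$.

*Proof.* For the first round and the unfinished round, a crude estimate suffices. By (4.10), doubling $\theta$ never increases $J_\theta$. If $d$ is the last point counted, the decrease in the round is therefore at most

$$-J_\theta(d)\le-\theta(D+\Psi)(d)\le\theta\Big(\Phi(f)-\Phi(f+d)+\sum_aQ_a(0)\Big).$$

This is $O(\nu+\gamma^2S)$ by (4.4), (4.7), (4.9) and the bound on the weights.

Now take a complete round $t\ge2$, with final increment $d$. Let a stage with $\theta<1$ stall at $\bar d$, with tension $\sigma$. By (4.1) and Lemma 1, the spanner arcs at that moment satisfy $|\sigma_j-\theta\tau_j^{t-1}|=O(\ell_j)$. Summing along spanner paths and using Lemma 1 again gives

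$$|\sigma_j-\theta\phi_j'(f_j)|=O(\kappa\ell_j)$$

for the arcs then frozen. For the arcs then active, (4.1), (3.3) and (3.2) give

$$\sigma_j(d_j-\bar d_j)\le D_j(d_j)+\theta\phi_j'(f_j)(d_j-\bar d_j)+4\eta\ell_j|d_j|+O(\gamma^2),$$

$$\sigma_a(d_a-\bar d_a)\le\theta\big(Q_a(d_a)-Q_a(\bar d_a)\big)+O(\gamma^2).$$

Since $\sigma^T(d-\bar d)=0$, it follows with (4.3) that

$$\theta\big(\Psi(\bar d)-\Psi(d)\big)\le O(\kappa)\Big(D(d)+\sum_j\mu_j+\gamma^2S^t\Big). \tag{5.1}$$

Subtract the constant $\Psi(d)$ from $\Psi$, which does not affect any decrease within a stage. The objective then starts at a value at most $1$ and ends at a nonnegative value. When $\theta$ doubles, it changes by the left side of (5.1). The decrease in the round is consequently at most $1$ plus $O(\log n)$ times the right side of (5.1).

It remains to bound the total of $D(d)$. Use (4.5), the relation $\phi_j'(f_j)=\tau_j^{t-1}+\rho_j^{t-1}$, and $(\tau^t-\tau^{t-1})^Td=0$ to get

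$$D(d)\le\sum_a(\tau_a^{t-1}-\tau_a^t)d_a+\sum_j|\rho_j^{t-1}||d_j|+O(\gamma^2S^t). \tag{5.2}$$

Let $v_j$ be the value of $|V_j'(d_j)|$ in round $t-1$. By (4.2), $|\rho_j^{t-1}|\le O(\ell_j/\kappa)+2v_j$. The function $|V_j'(s)|$ increases with both $|s|$ and $L_j$. Comparing the increments of $j$ in the two rounds therefore gives $v_j|d_j|\le\Theta_j^{t-1}+\Theta_j^t$. By (4.3), the second sum in (5.2) is at most

$$D(d)/2+\sum_j\mu_j+2\Theta^{t-1}+2\Theta^t.$$

The first sum in (5.2) telescopes over the rounds. All the vectors $y,z,\Delta$ have length $O(1)$, so a pair contributes $O(p_i)$ in the first round of an epoch. In any other round it contributes $p_i\langle z^{t-1}-z^t,y^t\rangle$. By (4.6), each of $(z^t-z^{t-1})^\perp$, $(y^t)^\perp$ and $(y^t-y^{t-1})^\parallel$ has length at most $|\Delta^t|+|\xi^t|+|\xi^{t-1}|$. With $A^t=\langle(\Delta^t)^\parallel,y^t\rangle=O(1)$, we obtain

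$$\langle z^{t-1}-z^t,y^t\rangle\le A^{t-1}-A^t+O\big(|\Delta^{t-1}|^2+|\Delta^t|^2+|\xi^{t-1}|^2+|\xi^t|^2\big).$$

The terms $A^t$ leave $O(p_i)$ per epoch. Over all rounds, the first sum in (5.2) thus totals at most $O(Z+\Theta+\gamma^2S)$, and $D(d)$ totals $O(Z+\Theta+\mu+\gamma^2S)$. Substitute this into (5.1), and apply (4.9) and $\log n\le\kappa$. ∎

We next count active arcs. Let $I$ be the number of loose arcs, summed over the rounds. The initial state and the price doublings contribute $O(m\log n)$, and releases contribute at most $W/\eta^2$. An arc that leaves a batch because $\bar\ell_j|f_j-\bar f_j|>\eta$ was held throughout its stay. Its values $\mu_j$ during that stay therefore sum to $\Omega(\eta)$. Hence

$$I=O(m\log n+W/\eta^2+\mu/\eta).$$

After being loose, an arc passes through at most $H$ batches before it is loose again. The batches ever formed thus contain at most $HI$ arcs in all, and there are at most $2T$ of them. Maintaining their spanners takes $O(\kappa(HI+nT))$ time, which also bounds the number of arcs activated in step 2. At most $HB$ batches exist at the start of a round. Consequently

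$$S=O(\kappa HBnT+\kappa HI).$$

Together with Lemma 3, this gives

$$S+W\le\Lambda_1(\nu+\mu+\gamma^2S)$$

for some $\Lambda_1=n^{o(1)}$ that is at least $1/\eta$ and *does not depend on $\gamma$*. By (4.3) and the Cauchy–Schwarz inequality,

$$\mu=O(\sqrt{\Theta S})\le S/(2\Lambda_1)+O(\Lambda_1\Theta).$$

Using (4.9), we find $S+W=O(\Lambda_1^2)(\nu+\gamma^2S)$. Now choose $\gamma=1/(\kappa\Lambda_1)$. Then

$$S+W=O(\Lambda_1^2\nu),\qquad \gamma^2S=O(\nu/\kappa^2),\qquad Y=O(\nu/\kappa^2),$$

where the last bound follows from (4.8) and (4.9).

If $T$ rounds were completed without halting, (4.4) and (4.7) would give $\nu\le\frac58\nu+O(\nu/\kappa)$, a contradiction. The method therefore halts, and its output satisfies (1.4) with $\Lambda=O(\gamma^{-2}\log n)=n^{o(1)}$.

Steps and reports take $(1+W)\,n^{o(1)}$ time, since $1/\Gamma=n^{o(1)}$. Initializing the $O(\log n)$ stages of round $t$ and computing their tensions takes $(S^t+n)\,n^{o(1)}$ time. Apart from batch maintenance and price doublings, which were counted above, steps 3–5 examine only active arcs. The total is $\nu n^{o(1)}$. In terms of the network before subdivision, this is $(m+(n+Z)T)\,n^{o(1)}$, which proves Proposition 1. ∎
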